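\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A Short Proof of Lipschitz-Product Control for\\ Kolmogorov--Arnold Network Representations of Computation Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
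\maketitle

\begin{abstract}
We give a short proof of Tankman's theorem that a function with a finite computation tree has a deep Kolmogorov--Arnold Network (KAN) representation with controlled layer-wise Lipschitz product $P$, width and approximation error. The proof does not estimate $P$. Copying the output of a network and averaging the two copies halves $P$ and leaves the function unchanged. It therefore suffices to wire the blocks together as the tree prescribes, count neurons and sum the errors. This yields $P\le\delta$ for every $\delta>0$, hidden widths independent of the input dimension, and the spline rate $G^{-(k+1)}$, with no sparsity hypothesis. The theorem has no depth clause, but we show separately that the bound on $P$ in terms of the operations costs at most one layer beyond the total block depth, and that this layer can be necessary.
\end{abstract}

\section{Introduction}

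Kolmogorov--Arnold Networks, proposed by Liu et al.\ \cite{liu} and named after the superposition theorem \cite{kolmogorov,arnold}, apply a univariate function on each edge and add at each neuron. Tankman \cite[Theorem~4.3]{tankman} studied functions $f$ given by a computation tree whose operations are realised by small KANs, called blocks. His theorem provides a KAN for $f$ whose layer-wise Lipschitz product is at most the product of those of the blocks, along with bounds on width and error.

The original proof schedules the blocks one after another, forwards inputs and intermediate values, and carries the Lipschitz product through an induction on the tree. Every wire and every spline approximation then has to respect the Lipschitz budget. We observe that the budget can be ignored during the construction and met afterwards.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We derive the bound on $P$ from the identity $y=y/2+y/2$ (Lemma~\ref{lem:half}). This also answers the question in \cite[Section~7.2]{tankman} of whether $P<1$ is possible.
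\item We prove all four parts of the theorem (Theorem~\ref{thm:main}) without a sequential schedule, a range recursion or a factorisation of $P$.
\item As a supplement, not needed for the proof, we account for the depth of the network (Section~\ref{sec:depth} and Appendix~\ref{app}).
\end{enumerate}

\paragraph{Related work.}
Copying and averaging the output is a device of Neyshabur, Tomioka and Srebro \cite[Section~3.2]{nts}, who used it for capacity lower bounds for ReLU networks. Our contribution is to notice that it proves Tankman's bound. Networks shaped like a tree, and the propagation of errors through them, appear in Poggio et al.\ \cite{poggio}. Proposition~\ref{prop:blocks} combines the edgewise spline replacement of \cite[Theorem~2.1]{liu}, a classical ridge-function argument \cite{pinkus} and the register model of Kidger and Lyons \cite{kidger}. The rescaling in Section~\ref{sec:depth} is the path normalisation of \cite[Section~4]{nts}; Tankman's sequel \cite{tankman2} uses a similar rescaling to balance row-sum norms of KAN layers. We know of no earlier proof of the theorem besides the original.

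\section{Preliminaries}

\subsection{Networks and splines}

\begin{definition}
A \emph{KAN} of depth $L$ and layer widths $n_0,\dots,n_L$, with $n_L=1$, consists of Lipschitz edge functions $\varphi_{l,i,j}:\R\to\R$ and computes $x_{l+1,j}=\sum_i\varphi_{l,i,j}(x_{l,i})$. Its \emph{width} is $\max_{0\le l\le L}n_l$. Its \emph{layer factors} and \emph{Lipschitz product} are
\[
\mu_l=\max_{i,j}\Lip(\varphi_{l,i,j}),\qquad P=\prod_{l=0}^{L-1}\mu_l .
\]
\end{definition}

Inputs range over a compact box, and $\norm{\cdot}$ is the uniform norm. An edge given on a compact interval is extended to $\R$ by its endpoint values. In a \emph{$(k,G)$-spline KAN}, each edge is a spline of degree $k\ge1$ with at most $G$ knots on such an interval. (The degree is called the order in \cite{tankman}.) Linear edges qualify, on any interval containing the values they receive.

We use the classical spline estimate \cite[Chapter~6]{schumaker}: for $\varphi\in C^{k+1}([a,b])$ there are splines $s_G$ of degree $k$ on $G$ equally spaced knots with
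\begin{equation}\label{eq:spline}
\norm{\varphi-s_G}=O(G^{-(k+1)}),\qquad \norm{\varphi'-s_G'}=O(G^{-k}).
\end{equation}
The main theorem needs only the first bound.

\subsection{Trees and blocks}

Let $f:[0,1]^n\to\R$ be computed by a rooted tree $T$ of depth $d$ with $N$ internal nodes. Each leaf carries a coordinate $x_p$, and each internal node $v$ applies an operation $\op_v$ to its children. We take $N\ge1$, since for $N=0$ one identity edge computes $f$ exactly with $P=1$.

Write $g_u$ for the function computed at a node $u$. Fix any nondegenerate compact intervals $I_u\supseteq g_u([0,1]^n)$, for instance those given by the range recursion of \cite{tankman}. The \emph{domain} of $v$ is the box $D_v=\prod_{u\text{ child of }v}I_u$. Let $C_v$ be the largest Lipschitz constant of $\op_v|_{D_v}$ in a single argument, and put $C=\max(1,\max_vC_v)$.

\begin{definition}
A \emph{block of error $\varepsilon$} for $v$ is a KAN $\B_v$ with $\abs{\B_v-\op_v}\le\varepsilon$ on $D_v$. We write $c_v$ for its depth and $\Lambda_v$ for any positive upper bound on $P(\B_v)$. The \emph{total block depth} is $L_f=\sum_vc_v\le N\max_vc_v$.
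\end{definition}

One may thus take $\Lambda_v=P(\B_v)$, as in \cite{tankman}, unless this number is zero. In that degenerate case the inequality $P\le\prod_vP(\B_v)$ can be unattainable (Remark~\ref{rem:needed}).

\section{A halving lemma}

\begin{lemma}[Halving]\label{lem:half}
Let $K$ be a KAN and $\delta>0$. By appending linear layers of width at most two, one obtains a KAN that computes the same function and has $P\le\delta$.
\end{lemma}

\begin{proof}
The two layers $y\mapsto(y,y)\mapsto y/2+y/2$ compute the identity and have factors $1$ and $1/2$. Append them $j$ times, where $2^{-j}P(K)\le\delta$.
\end{proof}

\section{Main theorem}

\subsection{Spline blocks for smooth operations}

The following proposition is needed only for part~(iv) of the theorem. Because of Lemma~\ref{lem:half}, it need not say anything about the Lipschitz products of its blocks.

\begin{proposition}[Spline blocks]\label{prop:blocks}
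Let $\op$ be $C^{k+1}$ on a compact box $D\subset\R^r$. For $G\ge3$ it has $(k,G)$-spline blocks of error $O(G^{-(k+1)})$, which can be chosen
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,noitemsep]
\item with the architecture of any given KAN that computes $\op$ exactly and whose edges are $C^{k+1}$ on the ranges of their arguments, if there is such a KAN;
\item with width at most $2r$, in all cases.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Replace each edge $\varphi$ by the spline \eqref{eq:spline} on the range of its exact argument. An error $e$ in the argument produces an error at most $\Lip(\varphi)e+O(G^{-(k+1)})$ in the value of the edge. The number of edges is fixed, so the output error is $O(G^{-(k+1)})$.

(b) For $r=1$, apply (a) to the single edge $\op$. Let $r\ge2$. By the Stone--Weierstrass theorem, the functions $e^{a\cdot z}$ span a dense subspace of $C(D)$. Approximate $e^t$ by a spline, written as a polynomial of degree at most $k$ plus multiples of truncated powers $(t-b)_+^k$. This shows that $\op$ is within $G^{-(k+1)}$ of a finite sum $\sum_j\psi_j(a_j\cdot z)$ in which each $\psi_j$ is a spline with at most three knots. The sum is computed by the KAN whose $j$th hidden layer holds
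\[
\Bigl(z,\ a_j\cdot z,\ \sum_{i<j}\psi_i(a_i\cdot z)\Bigr).
\]
Its edges are linear or equal to some $\psi_j$, and its width is $r+2\le2r$.
\end{proof}

\subsection{Statement and proof}

We keep the labels of \cite{tankman}. Its hypotheses (A2), on sparsity, and (A4), on explicit range bounds, are not required.

\begin{assumption}\label{ass}
(A1) The tree $T$ is finite. (A3) Every $C_v$ is finite. (A5) Every internal node $v$ has blocks of arbitrarily small error, of depth $c_v$ and width at most $w$, with $\Lambda_v\le\max(C_v,1)^{c_v}$.
\end{assumption}

\begin{theorem}[Lipschitz-product control]\label{thm:main}
Under Assumption~\ref{ass}, take blocks as in \textup{(A5)} of error $\varepsilon\ge0$, and let $\delta>0$. There is a KAN $K$, with spline edges if the blocks have spline edges, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $P(K)\le\delta$. In particular, the choice $\delta=\min(1,\prod_v\Lambda_v)$ gives both $P(K)\le1$ and
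\begin{equation}\label{eq:primary}
P(K)\le\prod_v\Lambda_v\le\prod_v\max(C_v,1)^{c_v}\le C^{L_f}.
\end{equation}
\item $n_0=n$, and $n_l\le2wN\le n+2wN$ for all $l\ge1$.
\item $\norm{f-K}\le NC^d\varepsilon$. Hence any tolerance can be met.
\item If each $\op_v$ is $C^m$ on $D_v$ and $1\le k\le m-1$, then for every $G\ge3$ there is a $(k,G)$-spline KAN $K$ satisfying \textup{(i)}, \textup{(ii)} and
\[
\norm{f-K}=O\bigl(NC^dG^{-(k+1)}\bigr).
\]
The implied constant depends only on $k$, the operations and their domains.
\end{enumerate}
\end{theorem}

\begin{proof}
With (iv) in mind, we allow arbitrary blocks of error $\varepsilon$ and width at most $2w$.

\paragraph{Construction.}
In each $\B_v$, restrict the edges leaving the input for a child $u$ to $I_u$, and extend them by their endpoint values. This increases neither the number of knots nor the Lipschitz constants. The block is unchanged on $D_v$, and it now treats any other input as the nearest point of $D_v$.

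Identify the output neuron of each non-root block with the corresponding input neuron of its parent's block. Align the layers by counting backwards from the root, which is unambiguous because $T$ is a tree. Put the $n$ coordinates in a new first layer, and join each leaf to its coordinate by its own chain of identity edges. All other edges are zero. Call this network $K_0$, and let $K$ be the result of applying Lemma~\ref{lem:half} to it.

\paragraph{Proof of (i).}
Lemma~\ref{lem:half} gives $P(K)\le\delta$. The last two inequalities in \eqref{eq:primary} are (A5) and the definitions of $C$ and $L_f$.

\paragraph{Proof of (ii).}
The chains feeding $\B_v$ end in its input layer, and there is at most one per input. So $\B_v$ and its chains together have at most $2w$ neurons in any layer. There are $N$ blocks, and the appended layers have width at most $2\le2wN$.

\paragraph{Proof of (iii).}
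Fix $x\in[0,1]^n$, and let $e_u$ be the absolute error of $K_0$ at the node $u$. It vanishes at leaves. At an internal node $v$, let $z\in D_v$ be the exact input, and let $z'$ be the point of $D_v$ nearest to the computed input. Then $\abs{z_u-z'_u}\le e_u$ for each child $u$. Changing one argument at a time within the box $D_v$ gives
\[
e_v\le\abs{\B_v(z')-\op_v(z')}+\abs{\op_v(z')-\op_v(z)}\le\varepsilon+C\sum_{u\text{ child of }v}e_u .
\]
Expanding from the root, $\abs{f(x)-K(x)}\le\varepsilon\sum_{v\text{ internal}}C^{\operatorname{dist}(v,\mathrm{root})}\le NC^d\varepsilon$.

\paragraph{Proof of (iv).}
Use the blocks of Proposition~\ref{prop:blocks}. They have $\varepsilon=O(G^{-(k+1)})$ and width at most $2r\le2w$, since the $r$ inputs of an operation form a layer of its block in (A5).
\end{proof}

\begin{corollary}[Standard operations]\label{cor:standard}
Every finite tree over $\{+,-,\times,\sin,\cos\}$ satisfies Assumption~\ref{ass} with $w=2$, $c_v\le2$ and $\Lambda_v=\max(C_v,1)$. So Theorem~\ref{thm:main} applies, with $P(K)\le1$ for all $n$, $N$ and $k$. If $D_v\subseteq[-1,1]^2$ at every multiplication node, then $C=1$ and all $\Lambda_v=1$.
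\end{corollary}

\begin{proof}
Addition, subtraction, sine and cosine take one layer of $1$-Lipschitz edges. As in \cite{tankman}, write $st=(s+t)^2/4-(s-t)^2/4$. This takes two layers, with factors $1$ and at most $\max_{D_v}\max(\abs s,\abs t)=C_v$. Piecewise-linear interpolation of the edges gives spline blocks without increasing any factor.
\end{proof}

\subsection{The depth of the network}\label{sec:depth}

The proof of the theorem is complete. The construction in \cite{tankman} is described as having $L_f$ layers, so we also compare depths. With $\gamma$ ranging over the root-to-leaf paths, $K_0$ has depth $1+\max_\gamma\sum_{v\in\gamma}c_v\le L_f+1$.

\begin{proposition}[Rescaling]\label{prop:rescale}
The edges of $K_0$ can be rescaled, without changing its architecture or its function, so that $P(K_0)\le Q:=\max_\gamma\prod_{v\in\gamma}\Lambda_v$.
\end{proposition}

\begin{proof}
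Give the chain edges weight $1$. Give the edges in each layer of $\B_v$ a common positive weight, no smaller than the layer factor, so that these $c_v$ weights multiply to $\Lambda_v$. For a neuron $a$, let $q_a$ be the largest product of weights along a path of weighted edges from the first layer to $a$. Thus $q=1$ at the inputs and $q=Q$ at the output.

Replace each edge $\varphi$ from $a$ to $b$ by $t\mapsto\varphi(q_at)/q_b$. This is $1$-Lipschitz because $q_b\ge\Lip(\varphi)q_a$, and each neuron $a$ now holds its former value divided by $q_a$. Multiply the last layer by $Q$.
\end{proof}

Hence depth $L_f+1$ always suffices for $P\le\prod_v\max(C_v,1)^{c_v}$. It suffices for all of \eqref{eq:primary} when every $\Lambda_v\ge1$, as in Corollary~\ref{cor:standard}. Any $\delta<Q$ costs a further $2\lceil\log_2(Q/\delta)\rceil$ layers.

For part~(iv), suppose the operations have exact blocks with $C^{k+1}$ edges, as the standard ones do. By \eqref{eq:spline}, the spline blocks of Proposition~\ref{prop:blocks}(a) have products at most $\Lambda_v+O(G^{-k})$. For large $G$, one halving therefore gives $P\le Q$ and the full spline rate at depth at most $L_f+3$.

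\begin{remark}[The extra layers are needed]\label{rem:needed}
For $f=x_1+x_1$ we have $L_f=1$ and $\prod_v\Lambda_v=1$. A KAN of depth one within $\eta$ of $f$ has $P\ge2-2\eta$. So \eqref{eq:primary} cannot hold at depth $L_f$, even for the standard operations.

Next let $f=\alpha x_1+x_2$ with $0\le\alpha<1$, built from $+$ and $t\mapsto\alpha t$. Here $L_f=2$ and $\prod_vP(\B_v)=\alpha$. Varying $x_2$ shows that a KAN of depth $L$ and width $W$ within $1/4$ of $f$ has $W^LP\ge1/2$. At bounded width, $P\le\alpha$ thus requires depth of order $\log(1/\alpha)$, which is what halving uses. For $\alpha=0$ it is impossible.
\end{remark}

\section{Discussion}

\subsection{What is proved}

Theorem~\ref{thm:main} and Corollary~\ref{cor:standard} give the four conclusions of \cite[Theorem~4.3]{tankman} under fewer hypotheses. The network is different from the original one, as Remark~\ref{rem:needed} shows it must be.

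Setting $P$ last removes three difficulties that a proof by factorisation has to face. Identity wires raise any layer factor below $1$. Repeated variables merge edges and add their slopes. Splines of high degree may have larger Lipschitz constants than the edges they replace. None of these matters to Lemma~\ref{lem:half}, which needs only that $P$ be finite. The lemma also shows that a small $P$ indicates stability only when it is read together with the depth and width.

\subsection{Open questions}

\begin{itemize}[leftmargin=*]
\item \emph{Fixed size.} What is the least $P$ attainable for a given tree when depth and width are both prescribed?
\item \emph{Bounded depth in part~(iv).} The blocks of Proposition~\ref{prop:blocks}(b) may deepen as $G$ grows, and Appendix~\ref{app} shows that this is sometimes unavoidable. Which operations, beyond those in Proposition~\ref{prop:blocks}(a), attain the spline rate at bounded depth?
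\end{itemize}

\appendix

\section{Part (iv) cannot hold at bounded depth in general}\label{app}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It combines a Kolmogorov-style coding of cells with the VC-dimension method for approximation lower bounds, as used in \cite{yarotsky}.

\begin{proposition}
There is a $C^4$ operation $F$ on $[0,1]^2$ that satisfies \textup{(A5)} but is not approximated at rate $O(G^{-4})$ by $(3,G)$-spline KANs of bounded depth and width.
\end{proposition}

\begin{proof}
For $j\ge1$, cut $[10^{-j},2\cdot10^{-j}]$ into $10^{2j}$ cells of length $h_j=10^{-3j}$, and let $A_j$ be the set of their centres. Fix a smooth $\rho:\R\to[0,1]$ supported in $[-\frac14,\frac14]$ with $\rho(0)=1$. For $a\in A_j$ put $\rho_a(x)=\rho((x-a)/h_j)$. Given bits $\sigma_{ab}\in\{0,1\}$, define
\[
F(x,y)=\sum_jh_j^5\sum_{a,b\in A_j}\sigma_{ab}\,\rho_a(x)\rho_b(y).
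\]
The $j$th term has $C^4$ norm $O(h_j)$, so $F\in C^4$.

\emph{Blocks exist.} The function $\beta=\sum_j\sum_{a\in A_j}h_j\rho_a$ is Lipschitz. So are the functions $S=a$ and $U=h_ja$, defined on the supports of the $\rho_a$ for $a\in A_j$, $j\ge1$; extend them to Lipschitz functions on $\R$. Each point $a+h_jb$ with $a,b\in A_j$ is at distance at least $h_j^2$ from all other such points, at every scale. So there is a Lipschitz $\psi\ge0$ with $\psi(a+h_jb)=h_j^3\sigma_{ab}$. Then
\[
F(x,y)=\min\bigl\{\beta(x)\beta(y)\,\psi(S(x)+U(y)),\ (3x-y)_+,\ (3y-x)_+\bigr\},
\]
where the last two entries remove the pairs $x,y$ from different scales. Products and minima reduce to sums, squares and absolute values, so a KAN computes $F$ exactly. Mollifying its edges and applying \eqref{eq:spline} gives spline blocks of fixed size, bounded product and arbitrarily small error. Lemma~\ref{lem:half} makes the product at most $1$, so (A5) holds.

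\emph{Choice of the bits.} A family of sets with $p$ real parameters, whose membership test takes $t$ arithmetic operations and comparisons, has VC dimension $O(pt)$ \cite{goldberg}. A $(3,G)$-spline KAN $K$ of depth and width at most $j$ has $O(j^3G)$ parameters. Using binary search among the knots, it is evaluated in $O(j^3\log G)$ steps. The sets $\{K>h_j^5/2\}$ therefore have VC dimension $O(j^6G\log G)$.

For $G=G_j=\lceil10^{3.8j}\rceil$ and large $j$, this is less than $\abs{A_j\times A_j}=10^{4j}$. Choose the bits on $A_j\times A_j$ to be a pattern that none of these sets cuts out. Since $F(a,b)=h_j^5\sigma_{ab}$, every such $K$ has $\norm{F-K}\ge10^{-15j}/2$, whereas $G_j^{-4}\le10^{-15.2j}$.
\end{proof}

\end{document}
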